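\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Small ball probabilities and maximum density by splitting convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ju\v skevi\v cius and Lee showed that a sum of independent random vectors in $\R^d$, with prescribed bounds on their densities, is most likely to fall in a set of given volume when the set is a centered ball and the summands are uniform on centered balls. We give a short proof from first principles, based on an explicit splitting of a convolution on the line and one average over directions. It quotes no rearrangement inequality and needs neither extreme points nor compactness.
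\end{abstract}

Write $\mu$ for Lebesgue measure on $\R^d$ and $B_R$ for the open ball of radius $R$ about the origin. For a random vector $X$ in $\R^d$, let $M(X)$ be the essential supremum of its density, with $M(X)=\infty$ when there is no density.

The purpose of this note is to give an elementary proof of the sharp bound on the concentration of a sum of independent random vectors in terms of the numbers $M(X_i)$.

Rogozin \cite{R} proved that on the line, under given bounds on the $M(X_i)$, the quantity $M(X_1+\cdots+X_n)$ is largest for summands uniform on intervals. Ju\v skevi\v cius and Lee \cite{JL} obtained the following stronger statement in every dimension.

\begin{theorem}\label{main}
Suppose that $X_1,\ldots,X_n$ are independent random vectors in $\R^d$ and that $M(X_i)\le K_i<\infty$. Let $U_1,\ldots,U_n$ be independent, with $U_i$ uniform on the centered ball of volume $1/K_i$. If $S\subseteq\R^d$ is measurable and $B$ is the centered ball of volume $\mu(S)$, then
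\[
\Prob(X_1+\cdots+X_n\in S)\le \Prob(U_1+\cdots+U_n\in B).
\]
\end{theorem}

\begin{corollary}\label{cor}
With the hypotheses of Theorem~\ref{main},
\[
M(X_1+\cdots+X_n)\le M(U_1+\cdots+U_n).
\]
\end{corollary}

\begin{proof}
By the theorem, the density of $X_1+\cdots+X_n$ has integral at most $M(U_1+\cdots+U_n)\,\mu(S)$ over every measurable set $S$.
\end{proof}

The proof in \cite{JL} reduces to uniform distributions by finding the extreme points of the set of bounded densities, and then quotes the rearrangement inequality of Brascamp, Lieb and Luttinger \cite{BLL}. Madiman, Melbourne and Xu \cite{MMX} extend Corollary~\ref{cor} to linear images by the same two steps, justifying the first with the Krein--Milman theorem and an approximation. The extreme points can be traded for the bathtub principle and Kanter's theorem on peaked measures \cite{K}; see Paouris and Pivovarov \cite[Section~3]{PP}.

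All these arguments leave the main work to the rearrangement inequality. Indeed, for two summands uniform on sets, Theorem~\ref{main} is exactly the Riesz--Sobolev inequality for sets. The standard proofs of that inequality (see \cite{BLL} and \cite[Chapter~3]{LL}) approximate subsets of the line by finite unions of intervals, slide and merge the intervals, and reach higher dimensions by a compactness argument for repeated Steiner symmetrizations.

Here we work throughout with functions taking values in $[0,1]$, so no reduction to sets is needed. On the line, the convolution of two such functions is an explicit mixture of functions of the same kind (Lemma~\ref{split}). This removes one summand, and the case $d=1$ follows by induction. A single averaged estimate (Lemma~\ref{average}) then gives every dimension.

Both steps have antecedents. Lemma~\ref{split} is a continuous form of the symmetric chain decomposition of a rectangle due to de Bruijn, Tengbergen and Kruyswijk \cite{BTK}, and we use it in the spirit of Kleitman's proof of the Littlewood--Offord inequality \cite{Kl}. Each of its pieces is formed as in the usual proof of the Brunn--Minkowski inequality on the line. Sperner theory already enters Rogozin's proof, after discretization; see also \cite{MWW} for integer-valued sums and \cite{MPV} for a continuous Sperner-type theorem. Lemma~\ref{average} adapts two known devices: choosing a direction of symmetrization by an overlap integral, as in \cite{BLL}, and estimating the expected gain of a random symmetrization, as in Burchard and Fortier \cite{BF}. No result of these papers is assumed below.

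\medskip

We first fix notation. Let $\F_d$ be the set of Borel functions $f:\R^d\to[0,1]$ that vanish outside a bounded set. For $f\in\F_d$, let $f^\circ$ be the indicator of the open centered ball of volume $\int f$, which is empty if $\int f=0$. For $n\ge1$ and $f_0,\ldots,f_n\in\F_d$ put
\begin{align*}
J(f_0,\ldots,f_n)&=\int f_0\cdot(f_1*\cdots*f_n)\\
&=\int f_0(x_1+\cdots+x_n)\prod_{i=1}^n f_i(x_i)\,dx_1\cdots dx_n .
\end{align*}
Theorem~\ref{main} will follow by normalization and truncation from the inequality
\begin{equation}\label{goal}
J(f_0,\ldots,f_n)\le J(f_0^\circ,\ldots,f_n^\circ).
\end{equation}

The key step is the following splitting.

\begin{lemma}\label{split}
Let $f,g\in\F_1$ have integrals $a,b>0$, and let $m=\min(a,b)$. There are functions $h_t\in\F_1$, $0<t<m$, with $h_t(z)$ Borel in $(t,z)$, such that almost everywhere
\[
f*g=\int_0^m h_t\,dt\qquad\text{and}\qquad f^\circ*g^\circ=\int_0^m h_t^\circ\,dt .
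\]
\end{lemma}

\begin{proof}
Take quantiles of $f$ from the left and of $g$ from the right:
\[
x_s=\min\Big\{x:\int_{-\infty}^x f=s\Big\},\qquad
y_u=\max\Big\{y:\int_y^\infty g=u\Big\},
\]
where $0<s<a$ and $0<u<b$. These are monotone in $s$ and $u$. We have $x_s\le x$ exactly when $s\le\int_{-\infty}^x f$. Hence $s\mapsto x_s$ carries Lebesgue measure on $(0,a)$ to $f(x)\,dx$, and its part on $(t,a)$ to the part of $f(x)\,dx$ to the right of $x_t$. Likewise, $u\mapsto y_u$ carries Lebesgue measure on $(0,b)$ to $g(y)\,dy$, and its part on $(t,b)$ to the part to the left of $y_t$. Place these two parts end to end:
\[
h_t(z)=\begin{cases} g(z-x_t), & z<x_t+y_t,\\ f(z-y_t), & z\ge x_t+y_t.\end{cases}
\]
Then $h_t\in\F_1$, and for every Borel $\varphi\ge0$,
\begin{equation}\label{hook}
\int\varphi\, h_t=\int_t^b\varphi(x_t+y_u)\,du+\int_t^a\varphi(x_s+y_t)\,ds .
\end{equation}
Integrate over $0<t<m$. The two terms on the right sweep out the parts $s<u$ and $u<s$ of the rectangle $(0,a)\times(0,b)$, so
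\[
\int_0^m\!\!\int\varphi\, h_t\,dt=\int_0^a\!\!\int_0^b\varphi(x_s+y_u)\,du\,ds=\int\varphi\cdot(f*g).
\]
This proves the first identity.

Now apply the same construction to $f^\circ$ and $g^\circ$. Their quantiles at level $t$ are $t-a/2$ and $b/2-t$, and the resulting function is the indicator of the interval $|z|<(a+b)/2-t$. This indicator is $h_t^\circ$, because \eqref{hook} with $\varphi=1$ gives $\int h_t=a+b-2t$. The second identity follows.
\end{proof}

This settles the problem on the line.

\begin{lemma}\label{line}
Inequality \eqref{goal} holds for all $f_0,\ldots,f_n\in\F_1$.
\end{lemma}

\begin{proof}
We use induction on $n$. If some $f_i$ has integral $0$, both sides vanish, so suppose that all the integrals are positive. For $n=1$,
\[
\int f_0f_1\le\min\Big(\int f_0,\int f_1\Big)=\int f_0^\circ f_1^\circ .
\]
For $n\ge2$, split $f_1*f_2$ by Lemma~\ref{split} and apply the induction hypothesis:
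\begin{align*}
J(f_0,\ldots,f_n)&=\int_0^m J(f_0,h_t,f_3,\ldots,f_n)\,dt\\
&\le\int_0^m J(f_0^\circ,h_t^\circ,f_3^\circ,\ldots,f_n^\circ)\,dt
=J(f_0^\circ,\ldots,f_n^\circ).\qedhere
\end{align*}
\end{proof}

In $\R^d$ we perform the one-dimensional operation along parallel lines. Fix $v\ne0$ and let $e=v/|v|$. For $f\in\F_d$ and $y\in v^\perp$, write $f^y(s)=f(y+se)$ and define $T_vf(y+se)=(f^y)^\circ(s)$. For indicators this is Steiner symmetrization. Explicitly, $T_vf$ is the indicator of
\[
\Big\{x:\ 2|\langle x,e\rangle|<\int_\R f(x+se)\,ds\Big\},
\]
so $T_vf(x)$ is Borel in $(v,x)$. The map $T_v$ preserves integrals, whence $(T_vf)^\circ=f^\circ$. If $f$ vanishes outside $B_R$, then so do $T_vf$ and $f^\circ$. By Fubini's theorem,
\[
J(f_0,\ldots,f_n)=\int_{(v^\perp)^n}J\big(f_0^{y_1+\cdots+y_n},f_1^{y_1},\ldots,f_n^{y_n}\big)\,dy_1\cdots dy_n ,
\]
and Lemma~\ref{line}, applied to the integrand, gives
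\begin{equation}\label{monotone}
J(f_0,\ldots,f_n)\le J(T_vf_0,\ldots,T_vf_n).
\end{equation}

Put $D(f)=\int|f-f^\circ|$. The last lemma says that, on average over $v$, the map $T_v$ reduces this distance by a definite amount.

\begin{lemma}\label{average}
Let $f\in\F_d$ vanish outside $B_R$, and let $V=\mu(B_{2R})$. Then
\[
\frac1V\int_{B_{2R}}D(T_vf)\,dv\le D(f)-\frac{D(f)^2}{2V}.
\]
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the positive and negative parts of $f-f^\circ$. Each takes values in $[0,1]$, vanishes outside $B_R$ and has integral $D(f)/2$. On a line $L$ parallel to $v$, the functions $T_vf$ and $f^\circ$ are indicators of concentric intervals, possibly empty, so their difference has constant sign. Also $\int_LT_vf=\int_Lf$. Therefore
\begin{align*}
\int_L|T_vf-f^\circ|=\Big|\int_L\alpha-\int_L\beta\Big|
&=\int_L|f-f^\circ|-2\min\Big(\int_L\alpha,\int_L\beta\Big)\\
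&\le\int_L|f-f^\circ|-2\int_L\alpha(x)\beta(x+v)\,dx,
\end{align*}
where the last step uses $\alpha,\beta\le1$ and $L+v=L$. Integrating over all such lines gives
\[
D(T_vf)\le D(f)-2\int_{\R^d}\alpha(x)\beta(x+v)\,dx .
\]
The integral on the right vanishes for $v\notin B_{2R}$. Its integral over $v\in B_{2R}$ is therefore $\int\alpha\int\beta=D(f)^2/4$, and the lemma follows.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{main}]
We first prove \eqref{goal}. Let $f_0,\ldots,f_n\in\F_d$ vanish outside $B_R$, and set $V=\mu(B_{2R})$, $c=1/(2(n+1)V)$ and $\Delta=\sum_{i=0}^nD(f_i)$. Summing Lemma~\ref{average} over $i$ and using the Cauchy--Schwarz inequality, we find a single $v\neq0$ with
\[
\sum_{i=0}^nD(T_vf_i)\le\Delta-c\Delta^2 .
\]
Replace every $f_i$ by $T_vf_i$ and repeat. The functions still vanish outside $B_R$, the $f_i^\circ$ never change, and by \eqref{monotone} the value of $J$ never decreases. The successive values of $\Delta$ satisfy $0\le\Delta_{k+1}\le\Delta_k-c\Delta_k^2$, so they tend to $0$. Thus the $i$th function converges to $f_i^\circ$ in $L^1$. All the functions involved are bounded by $1$ and have integral at most $V$, so changing one argument of $J$ by $\varepsilon$ in $L^1$ changes $J$ by at most $V^{n-1}\varepsilon$. Passing to the limit gives \eqref{goal}.

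Now let $X_i$ and $S$ be as in the theorem. If $\mu(S)=\infty$, then $B=\R^d$ and there is nothing to prove. Otherwise we may take $S$ to be Borel, since the sum has a density. Choose Borel densities $p_i$ of $X_i$ with $0\le p_i\le K_i$, and put
\[
f_0=\ind_{S\cap B_R},\qquad f_i=K_i^{-1}p_i\ind_{B_R}\quad(1\le i\le n).
\]
Then $f_0^\circ\le\ind_B$, and $K_if_i^\circ$ is at most the density of $U_i$ because $\int f_i\le1/K_i$. Multiplying \eqref{goal} by $K_1\cdots K_n$, we obtain
\[
\Prob\Big(\sum_{i=1}^nX_i\in S\cap B_R,\ \ X_1,\ldots,X_n\in B_R\Big)\le\Prob\Big(\sum_{i=1}^nU_i\in B\Big).
\]
Letting $R\to\infty$ finishes the proof.
\end{proof}

\end{document}
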